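# Causal Inference with Unstructured Outcomes and Singular Feature Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximally contrasting feature (MCF) of a text or image outcome is the score, within a chosen class, on which a treatment has the largest average effect. Its estimator is known to be asymptotically normal and efficient when the optimal weights are unique, solve a first-order condition, and have a nonsingular Hessian. Neural scores often violate these conditions. We remove all three, along with the accompanying empirical-process conditions, for scores that are analytic in their weights. At every data law with overlap, outcome variation, and efficiently estimated fixed-feature contrasts, the fitted feature is either exact with probability tending to one, or has a nondegenerate limit law at rate $N^{-q/2}$ for a rational $q\ge0$. The limit is the gradient of a homogeneous convex function at a Gaussian process. No estimator has a better local minimax rate. Finally, the fitted feature is root-$N$ asymptotically normal if and only if it is efficient, and this happens if and only if some regular estimator of the MCF exists.

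## 1 Introduction

A causal study of text or images must decide what to measure. Wibisono and Wang (2026) make this decision part of the estimand. Given a class $\mathcal G$ of bounded scores, they maximize

$$\theta(g)=\mathbb E[g\{Y(1)\}-g\{Y(0)\}]$$

and call the maximizer the *maximally contrasting feature* (MCF). They estimate it by training a network $g(\cdot;\beta)$ on an inverse-propensity-weighted (IPW) contrast.

We borrow their example of an AI tool for clinical documentation. A hospital fits a score that separates assisted from unassisted notes, and reads the high-scoring notes to learn what changed. That reading is reliable only if another sample would give nearly the same score. Their main estimation result, Proposition 5, addresses this concern by showing that the fitted weights are asymptotically normal and efficient. It assumes efficient estimation of fixed-feature contrasts. It also assumes a unique maximizer that solves a first-order condition, a nonsingular Hessian, and a Donsker class of gradients.

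**Why the usual expansion breaks down.** Permuting hidden units leaves a network unchanged, and a unit with zero outgoing weight has unidentified incoming weights. Constraints matter as well. For a sigmoid output,

$$\theta(\sigma\circ s)=\int\sigma'(t)\,\theta(\mathbf 1\{s>t\})\,dt .$$

When positive, this average is strictly below $\sup_t\theta(\mathbf 1\{s>t\})$, which can be approached by shifting and rescaling $s$. A maximizer then exists only because the weights are bounded, so it is unsafe to assume that it is interior.

**A limit law without these conditions.** The training objective is nonconvex in the weights, but its optimal value is convex in the sampling error, and the fitted feature is a subgradient of that value. For analytic scores, we show that the rescaled value function always converges. Its subgradients then converge too, whatever the shape of the set of optimal weights.

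**Contributions.** For the same estimator, under the assumptions of Section 2.1, we prove three results.

1. The fitted feature has an exact rate and a limit law, with no uniqueness, interiority, Hessian, growth, or Donsker condition (Proposition 1).
2. This rate is locally minimax at each law (Proposition 2).
3. Root-$N$ normality, efficiency, and the existence of any regular estimator are equivalent (Proposition 3). This replaces sufficient conditions for efficiency with a necessary and sufficient one.

The main price is that scores must be analytic in their weights, rather than just differentiable. This allows sigmoid, tanh, softplus, GELU, and softmax layers at any depth. It excludes ReLU layers.

### 1.1 Related work

Four lines of work bear on these results.

**Causal parameters defined by optimization.** The closest result is Proposition 5 of Wibisono and Wang (2026). Hirano et al. (2003) give conditions under which IPW contrasts are efficient. Kallus et al. (2024) and Zhang et al. (2026) weaken the nuisance requirements for parameters that uniquely solve a moment equation. We take the contrast estimator as given and study the optimization step.

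**Constrained and nonstandard M-estimation.** Geyer (1994) treats constraints under quadratic curvature, and Shapiro (1991) treats the optimal value under ties. Duchi and Ruan (2021) and Davis et al. (2024) prove normality and local minimax optimality when the solution responds smoothly to linear perturbations. That property holds for generic linear perturbations of semialgebraic problems (Drusvyatskiy et al., 2016), but may fail at a given law. Rotnitzky et al. (2000) and Radchenko (2008) derive nonstandard limits from an assumed local form of the criterion. Here the existence of a local limit is a conclusion.

**Unidentified models.** White (1989) proves normality at locally unique network weights. Tinati and Tu (2026) handle group symmetries through M-estimation on manifolds, and Majumdar et al. (2026) prove consistency for the set of optimal networks. Liu and Shao (2003), Drton (2009), and Watanabe (2009) obtain likelihood limits at singularities of correctly specified models. Watanabe (2010) extends this theory to misspecified models under a condition relating variance to excess risk, and shows that rates can change without it. The MCF has no notion of correct specification, and we need no such condition. To our knowledge, Propositions 1–3 have no counterpart at this generality even for ordinary analytic M-estimation.

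**Proof techniques.** Lemma 1 plays the role of the factorization in Watanabe (2009). We prove it by the power-series division of Grauert (1972); see Cârstea (2026) for related finite-measurement arguments. Lemma 2 follows the principle that pointwise tightness implies tightness on nuclear spaces (Mitoma, 1983). Our modulus is of the type used by Donoho and Liu (1991) and Chatterjee et al. (2016). Proposition 3 adapts the optimal-coupling criterion of Knott and Smith (1984) and the argument of van der Vaart (1991) that regularity forces differentiability.

### 1.2 Organization of the paper

Section 2 states the assumptions and results. Section 3 illustrates the possible limits, and Section 4 discusses scope. Proofs are in the supplementary materials.

## 2 Causal estimation with singular feature classes

### 2.1 Setup, assumptions, and the estimator

**Observed data and contrasts.** The observations $Z_i=(X_i,A_i,Y_i)$, $i\le N$, are i.i.d. from $P$, with covariates $X$, binary treatment $A$, and outcome $Y\in\mathcal Y$. Let $e(x)=P(A=1\mid X=x)$. For bounded $f$, put

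$$\mu_a^f(x)=\mathbb E\{f(Y)\mid X=x,A=a\},\qquad \theta(f)=\theta_P(f)=\mathbb E\{\mu_1^f(X)-\mu_0^f(X)\}.$$

This is the causal contrast under SUTVA, overlap, and unconfoundedness. Its efficient influence function is

$$\Gamma_f(Z)=\frac{A\{f(Y)-\mu_1^f(X)\}}{e(X)}-\frac{(1-A)\{f(Y)-\mu_0^f(X)\}}{1-e(X)}+\mu_1^f(X)-\mu_0^f(X)-\theta(f).$$

For a centered function $\varphi$, write $\nu_N\varphi=N^{-1/2}\sum_i\varphi(Z_i)$.

**The search class.** Contrasts ignore additive constants. We therefore fix an outcome $y_0$ and work with

$$g_\beta=g(\cdot;\beta)-g(y_0;\beta),\qquad \mathcal G=\{g_\beta:\beta\in\Theta\}.$$

Let $\mathbb B$ be a real Banach space of measurable functions that vanish at $y_0$, with $\|f\|_\infty\le\|f\|_{\mathbb B}$.

**Assumption 1 (Analytic scores).** The set $\Theta\subset\mathbb R^p$ is nonempty, compact, and semialgebraic. Near each point of $\Theta$, the map $\beta\mapsto g_\beta$ is an absolutely convergent power series with coefficients in $\mathbb B$.

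**Assumption 2 (Overlap and outcome variation).** For some $\eta>0$, we have $\eta\le e(X)\le1-\eta$. Every nonzero $f\in\mathbb B$ satisfies $\mathbb E\operatorname{Var}\{f(Y)\mid X,A\}>0$.

**Assumption 3 (Efficient fixed-feature contrasts).** The estimator $\hat\theta$ is a random continuous linear functional on $\mathbb B$. For each fixed $f\in\mathbb B$,

$$\sqrt N\{\hat\theta(f)-\theta(f)\}=\nu_N\Gamma_f+o_p(1).$$

Assumption 1 allows boxes, Euclidean and $\ell_1$ balls, and added sparsity or rank constraints. For a concrete choice of $\mathbb B$, let $\mathcal Y$ be a closed Euclidean ball and let the activations be real analytic. By compactness, the network extends holomorphically to a complex neighborhood of $\mathcal Y\times\Theta$. Take $\mathbb B$ to be the bounded holomorphic functions on a small convex complex neighborhood of $\mathcal Y$ that are real on $\mathcal Y$ and zero at $y_0$. Cauchy's estimates give the required power series.

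For this $\mathbb B$, outcome variation holds whenever, with positive probability, the law of $Y$ given $(X,A)$ has an absolutely continuous component. The reason is that an analytic function that is constant on a set of positive measure is constant.

Assumption 3 is condition (c) in Proposition 5 of Wibisono and Wang, imposed on each member of $\mathbb B$ rather than on each score gradient. It requires no uniformity in $f$. With finitely many covariate strata, IPW with within-stratum treatment frequencies satisfies it at every law with overlap.

**The target and the estimator.** For a law $Q$, let $g_Q$ be the feature given by the lexicographically first maximizer of $\beta\mapsto\theta_Q(g_\beta)$. Write $g^\star=g_P$, and define the regret

$$R(g)=\theta(g^\star)-\theta(g).$$

The estimator $\hat g=g_{\hat\beta}$ is any measurable maximizer of $\hat\theta$ over $\mathcal G$.

### 2.2 The limit law of the fitted MCF

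The rate depends on how far an error of size $\varepsilon$ in the contrast can move the maximizer. We measure this by

$$\omega(\varepsilon)=\max\{\|g-g^\star\|_\infty:\ g\in\mathcal G,\ R(g)\le\varepsilon\|g-g^\star\|_\infty\}.$$

**Proposition 1 (Limit law).** *Under Assumptions 1–3, exactly one of the following holds.*

*(a) The modulus $\omega$ vanishes near zero, and $\Pr(\hat g=g^\star)\to1$. In this case set $q=\infty$.*

*(b) There is a rational $q\ge0$ with $\omega(\varepsilon)\asymp\varepsilon^q$ as $\varepsilon\downarrow0$. Moreover, $q=0$ exactly when $\theta$ has more than one maximizer in $\mathcal G$.*

*In case (b), there is a separable Hilbert space $\mathbb H$, continuously embedded in $\mathbb B$ and containing $\mathcal G-g^\star$, such that*

$$H(h)=\lim_{t\downarrow0}\,t^{-(1+q)}\max_{g\in\mathcal G}\{t\,h(g-g^\star)-R(g)\}\tag{1}$$

*exists for every $h$ in the dual space $\mathbb H^*$. The function $H$ is nonnegative, continuous, convex, and positively homogeneous of degree $1+q$. There is a centered Gaussian element $W$ of $\mathbb H^*$ with $\mathbb E\{W(f)W(f')\}=\mathbb E(\Gamma_f\Gamma_{f'})$. Almost surely, $H$ is Gateaux differentiable at $W$, and*

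$$\Big(N^{q/2}(\hat g-g^\star),\ N^{(1+q)/2}R(\hat g)\Big)\rightsquigarrow\big(\nabla H(W),\ qH(W)\big)\quad\text{in }\mathbb B\times\mathbb R.\tag{2}$$

*The limit $\nabla H(W)$ is not almost surely constant.*

The proof is in Appendix B. Convergence in $\mathbb B$ implies convergence in the uniform norm. In the documentation example, (2) therefore describes the error in the scores of all possible notes at once.

### 2.3 Optimality of the rate

When $q<1$, the rate is slower than root-$N$. The next result shows that no other procedure avoids this loss.

Call a bounded function $S(Z)$ with $\mathbb ES=0$ a *direction*. For small $t$, let $P_{tS}$ have density $1+tS$ with respect to $P$.

**Proposition 2 (Local minimax rate).** *Suppose Assumptions 1–3 hold at $P$ and $q<\infty$.*

*(a) Let $S_N$ be uniformly bounded directions and let $Q_N=P_{S_N/\sqrt N}$. Under sampling from $Q_N$,*

$$\|\hat g-g_{Q_N}\|_{\mathbb B}=O_p(N^{-q/2}).$$

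*(b) There are a direction $S$ and a constant $c>0$ such that, for all large $N$, every estimator $T_N$ satisfies*

$$\max_{Q\in\{P,\,P_{S/\sqrt N}\}}Q^N\big\{\|T_N-g_Q\|_{L^2(P)}>cN^{-q/2}\big\}\ge\frac14 .$$

The proof is in Appendix C. The lower bound holds in a weaker norm than the upper bound, and $\hat g$ attains the rate without knowing $q$.

### 2.4 Asymptotic normality and efficiency

A $\mathbb B$-valued estimator $T_N$ is *regular* at $P$ if, for every direction $S$, the law of $\sqrt N(T_N-g_Q)$ under $Q=P_{S/\sqrt N}$ converges to a tight limit that does not depend on $S$.

It is *efficient* if there is a centered $\mathbb B$-valued function $\varphi$ such that

$$\sqrt N(T_N-g^\star)=\nu_N\varphi+o_p(1),\qquad \frac{d}{dt}g_{P_{tS}}\Big|_{t=0}=\mathbb E(\varphi S)\quad\text{for all }S,$$

and $\nu_N\varphi$ has a tight Gaussian limit. Directions are dense among centered square-integrable functions. This is therefore the usual notion of efficiency in the nonparametric model (van der Vaart, 1998, Section 25.3).

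**Proposition 3 (Characterization of normality and efficiency).** *Under Assumptions 1–3, the following are equivalent.*

*(i) Some estimator of the MCF is regular at $P$.*

*(ii) $\sqrt N(\hat g-g^\star)$ converges in law to a Gaussian element of $\mathbb B$, possibly degenerate.*

*(iii) Either $q>1$, or $q=1$ and $H$ is a quadratic form.*

*(iv) $\hat g$ is regular and efficient, and there are $f_1,\dots,f_r\in\mathbb B$, with $0\le r<\infty$, such that*

$$\sqrt N(\hat g-g^\star)=\sum_{j=1}^r(\nu_N\Gamma_{f_j})\,f_j+o_p(1).\tag{3}$$

*In addition, if $q$ is finite and $q\ne1$, the limit $\nabla H(W)$ is not Gaussian.*

The proof is in Appendix D. Any efficient estimator is regular, so condition (i) cannot be weakened. The case $r=0$ corresponds to $q>1$, where the efficiency bound is zero.

### 2.5 Recovering the weights

The preceding results concern the feature, which remains meaningful when the weights are unidentified. When the weights are identified to first order, the limit transfers to them.

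**Proposition 4 (Limit law of the weights).** *Suppose Assumptions 1–3 hold, $\beta_0$ is the only maximizer in $\Theta$, and the components of $\ell=\partial g_\beta/\partial\beta|_{\beta_0}$ are linearly independent. Let $\Lambda:\mathbb B\to\mathbb R^p$ be continuous and linear, with $\Lambda(\ell^\top u)=u$. Then $q>0$, and if $q<\infty$,*

$$N^{q/2}(\hat\beta-\beta_0)\rightsquigarrow\Lambda\nabla H(W).$$

*If $\beta_0$ is also interior and $\beta\mapsto\theta(g_\beta)$ has nonsingular Hessian $V$ there, then $q=1$ and $\hat\beta$ is efficient with influence function $-V^{-1}\Gamma_\ell$.*

The proof is in Appendix E. The last statement is the conclusion of Wibisono and Wang's Proposition 5.

**Remark 1 (Heterogeneous MCF).** The proofs apply unchanged to scores $g(y,x;\beta)$ centered by subtracting $g(y_0,x;\beta)$. The assumptions are then imposed on a space $\mathbb B$ of functions of $(y,x)$.

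## 3 Illustrations

**No treatment effect.** When $q=0$, compactness reduces (1) to the maximum of $h(g-g^\star)$ over all population maximizers $g$. Hence $\hat g$ converges in law to the almost surely unique maximizer of $W(g-g^\star)$ over that set. If the documentation tool has no effect, the set is all of $\mathcal G$, and the learned feature stays random in arbitrarily large samples.

**Every rational exponent occurs.** Take $\mathcal Y=\{0,1,2\}$, $y_0=0$, and no covariates. Let the treated and control outcome laws be $(\frac16,\frac12,\frac13)$ and $(\frac13,\frac13,\frac13)$. Let the score take the values $(\frac12,\frac12+\beta_1,\frac12+\beta_2)$. For rational $q>0$, set

$$\Theta=\{(-|u|^{1+1/q},\,u):|u|\le\tfrac12\}.$$

Then $R=|u|^{1+1/q}/6$ and $\omega(\varepsilon)=(6\varepsilon)^q$ for small $\varepsilon$. The limit of $N^{q/2}\hat u$ is a multiple of $\operatorname{sign}(\xi)|\xi|^q$, with $\xi$ standard normal. Replacing the first coordinate by $-|u|$ gives $q=\infty$.

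**Root-$N$ convergence without efficiency.** In the same example, take $q=1$ and require $u\ge0$. The limit becomes a multiple of $\max(\xi,0)$. By Proposition 3, no regular estimator exists.

## 4 Discussion

For analytic scores, maximizing an efficient contrast gives the best local rate at each law, and it is efficient whenever efficiency is possible. The treatment structure enters the proofs only through Lemmas 2 and 3. Taking $\theta(f)=\mathbb Ef(Z)$ and $\Gamma_f=f-\mathbb Ef$ gives the same results for the fitted criterion function in ordinary M-estimation, provided nonzero members of $\mathbb B$ have positive variance.

The results concern a fixed architecture and a global maximizer. They do not cover ReLU networks or the oracle class of all bounded scores. Outside the regular case, we prove that the rate is optimal but make no claim about the constant. We also do not provide estimators of $q$ and $H$.

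# Supplementary Materials

## A Preliminary results

Assumptions 1–3 hold throughout. Constants $C$ may depend on $P$, $\mathcal G$, and $\mathbb B$.

We use three facts about globally subanalytic sets and functions, which we call *definable* (van den Dries, 1986; van den Dries and Miller, 1996).

- Semialgebraic sets are definable. So is the restriction to $\Theta$ of a real function analytic near $\Theta$.
- Definable sets are closed under finite products, Boolean operations, and projections. Hence the maximum of a definable function over a definable family of compact sets is definable.
- A definable function on $(0,\varepsilon)$ either vanishes near zero or equals $at^q\{1+o(1)\}$ as $t\downarrow0$, with $a\neq0$ and $q$ rational. In particular, a bounded one has a limit at zero.

### A.1 The directions of approach are compact

**Lemma 1.** *There are outcomes $y_1,\dots,y_m$ and vectors $b_k\in\mathbb B$ with $\sum_k\|b_k\|_{\mathbb B}<\infty$ that have the following property. Put*

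$$\pi f=(f(y_1),\dots,f(y_m)),\qquad D(g)=|\pi(g-g^\star)|,$$

*and give $\mathbb H=\{\sum_kx_kb_k:x\in\ell^2\}$ the quotient norm from $\ell^2$. Then some compact, convex, symmetric set $K\subset\mathbb H$ satisfies*

$$g-g^\star\in D(g)\,K\qquad\text{for all }g\in\mathcal G.\tag{4}$$

*Proof.* Fix $\beta^\circ\in\Theta$ and let $G(z)=g_{\beta^\circ+z}-g^\star$. In the ring of convergent real power series in $z$, let $I$ be the ideal generated by the series $G(z)(y)$, $y\in\mathcal Y$. We first show that, near zero,

$$G(z)=\sum_iG(z)(y_i)\,a_i(z)\tag{5}$$

for finitely many $y_i$ and convergent $\mathbb B$-valued series $a_i$. This is trivial if $I=0$.

Otherwise, choose $w\in(0,\infty)^p$ with rationally independent entries, and order the monomials $z^\alpha$ by $w^\top\alpha$. Let $E$ be the set of lowest exponents of nonzero members of $I$. Then $E+\mathbb N^p=E$. By Dickson's lemma, $E$ is a finite union of sets $\alpha_j+\mathbb N^p$. Choose $\psi_j=z^{\alpha_j}+r_j\in I$, where $r_j$ contains only higher monomials. Partition $E$ into sets $E_j\subset\alpha_j+\mathbb N^p$.

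Consider the Banach space of $\mathbb B$-valued series $F=\sum_\alpha F_\alpha z^\alpha$ with finite norm

$$\|F\|_\rho=\sum_\alpha\|F_\alpha\|_{\mathbb B}\,\rho^{w^\top\alpha}.$$

Write $F=\sum_jz^{\alpha_j}L_jF+F^\circ$, where the $j$th summand collects the exponents in $E_j$ and $F^\circ$ has no exponent in $E$. Then

$$\sum_j\rho^{w^\top\alpha_j}\|L_jF\|_\rho\le\|F\|_\rho.$$

For small $\rho$, we have $\|G\|_\rho<\infty$ and, by dominated convergence, $\|r_j\|_\rho\le\rho^{w^\top\alpha_j}/2$. The operator $F\mapsto\sum_jr_jL_jF$ then has norm at most $1/2$. A Neumann series gives an $F$ with

$$G=F+\sum_jr_jL_jF=\sum_j\psi_jL_jF+F^\circ.$$

Evaluating at any $y$ shows that $F^\circ(\cdot)(y)\in I$. This series has no exponent in $E$, so it is zero. Thus $F^\circ=0$. Each $\psi_j$ is a finite combination of the generators of $I$, which proves (5).

Write $a_i(z)=\sum_\alpha a_{i\alpha}z^\alpha$. Choose $\delta>0$ so that (5) holds for $|z|_\infty\le\delta$ and the vectors $b_{i\alpha}=(2\delta)^{|\alpha|}a_{i\alpha}$ have summable norms. On this cube, $a_i(z)=\sum_\alpha x_\alpha b_{i\alpha}$ with $|x_\alpha|\le2^{-|\alpha|}$.

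Cover $\Theta$ by finitely many such cubes, and pool their points $y_i$ and vectors $b_{i\alpha}$. The set $\{x:|x_{i\alpha}|\le2^{-|\alpha|}\}$ is compact, convex, and symmetric in $\ell^2$. Let $K$ be its image in $\mathbb H$. Each scalar coefficient in (5) is at most $D(g_{\beta^\circ+z})$ in absolute value, so (4) follows. ∎

Let $\kappa=1+\max_{f\in K}\|f\|_{\mathbb H}$. We record four consequences.

- On $\mathcal G$, the quantities $D(g)$, $\|g-g^\star\|_\infty$, $\|g-g^\star\|_{\mathbb B}$, and $\|g-g^\star\|_{\mathbb H}$ agree up to constant factors.
- The set $\mathcal G-g^\star$ is closed and lies in a multiple of $K$, so it is compact in $\mathbb H$.
- The norm of $h\in\mathbb H^*$ satisfies $\|h\|^2=\sum_kh(b_k)^2$.
- Restrictions of members of $\mathbb B^*$ are dense in $\mathbb H^*$, because they separate the points of $\mathbb H$.

### A.2 Pointwise efficiency implies uniform efficiency

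**Lemma 2.** *Let $W_N$ be the restriction of $\sqrt N(\hat\theta-\theta)$ to $\mathbb H$. Then $W_N\rightsquigarrow W$ in $\mathbb H^*$, where $W$ is centered Gaussian with covariance $\mathbb E(\Gamma_f\Gamma_{f'})$. This covariance is positive definite, so $W$ has full support.*

*Proof.* Overlap gives $|\Gamma_f|\le C\|f\|_{\mathbb B}$. Thus $f\mapsto\Gamma_f(Z)$ is a bounded, centered random element of $\mathbb H^*$, and the Hilbert-space central limit theorem applies to it. Positive definiteness follows from

$$\mathbb E\Gamma_f^2\ge\mathbb E\operatorname{Var}\{f(Y)\mid X,A\}.$$

It remains to show that the remainder $E_N(f)=\sqrt N(\hat\theta-\theta)(f)-\nu_N\Gamma_f$ tends to zero in $\mathbb H^*$ in probability.

Each $E_N$ is a continuous linear map from $\mathbb B$ to the space of random variables with convergence in probability. By Assumption 3, these maps converge pointwise. The Banach–Steinhaus theorem states that a pointwise bounded family of continuous linear maps from a Banach space to a topological vector space is equicontinuous (Rudin, 1991, Theorem 2.6). Hence, for each $\varepsilon>0$, there is an $M$ such that

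$$\Pr\{|E_N(f)|>M\}\le\varepsilon\qquad\text{for all }N\text{ and all }\|f\|_{\mathbb B}\le1.$$

Choose positive $\lambda_k\uparrow\infty$ with $B=\sum_k\lambda_k\|b_k\|_{\mathbb B}<\infty$. Let $\zeta_k$ be independent uniform signs, independent of the data, and put

$$f_\zeta=\sum_k\zeta_k\lambda_kb_k,\qquad U_N=\sum_k\lambda_k^2E_N(b_k)^2.$$

Given the data, $E_N(f_\zeta)$ has second moment $U_N$ and fourth moment at most $3U_N^2$. By the Paley–Zygmund inequality, $E_N(f_\zeta)^2\ge U_N/4$ with conditional probability at least $3/16$. Since $\|f_\zeta\|_{\mathbb B}\le B$,

$$\tfrac3{16}\Pr(U_N>4M^2B^2)\le\varepsilon.$$

Thus $U_N=O_p(1)$. Finally,

$$\|E_N\|^2\le\sum_{k\le n}E_N(b_k)^2+\lambda_n^{-2}U_N.$$

Let $N\to\infty$ and then $n\to\infty$. ∎

### A.3 Perturbing the data law

**Lemma 3.** *For a direction $S$, let $h_S(f)=\mathbb E(\Gamma_fS)$. Then $\theta_{P_{tS}}=\theta+th_S+O(t^2)$ in $\mathbb B^*$, uniformly over uniformly bounded $S$. Also, $|h_S(f)|\le C\|S\|_\infty\|f\|_{L^2(P)}$, and the functionals $h_S$ form a dense subspace of $\mathbb H^*$.*

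*Proof.* Under $P_{tS}$, the covariate law has relative density $1+t\mathbb E(S\mid X)$. The regression function becomes

$$\frac{\mathbb E\{f(Y)(1+tS)\mid X,A=a\}}{\mathbb E(1+tS\mid X,A=a)}=\mu_a^f(X)+t\operatorname{Cov}\{f(Y),S\mid X,A=a\}+O(t^2\|f\|_\infty).$$

Multiplying, integrating, and subtracting the two arms gives the expansion. The bound follows from Cauchy–Schwarz and overlap. If $f\in\mathbb H$ is annihilated by every $h_S$, then $\Gamma_f=0$ almost surely, so $f=0$ by Assumption 2. This proves density. ∎

### A.4 The rescaled optimization problem

Call $g\in\mathcal G$ *optimal for* $h\in\mathbb H^*$ if it maximizes $h(g-g^\star)-R(g)$. Such a $g$ exists by compactness. The estimator $\hat g$ is optimal for $W_N/\sqrt N$, and $g_Q$ is optimal for $\theta_Q-\theta$.

**Lemma 4.**

*(a) Either $\omega$ vanishes near zero ($q=\infty$), or $\omega(\varepsilon)\asymp\varepsilon^q$ for a rational $q\ge0$. We have $q=0$ exactly when the MCF is not unique. If $q=\infty$, only $g^\star$ is optimal for small $h$. If $q<\infty$, every $g$ optimal for $h$ satisfies*

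$$g-g^\star\in C\|h\|^qK,\tag{6}$$

*with the convention $0^0=1$.*

*(b) If $q<\infty$, the limit (1) exists. The function $H$ is nonnegative, continuous, convex, positively homogeneous of degree $1+q$, and not identically zero. Every subgradient $f\in\partial H(h)$ satisfies*

$$h(f)=(1+q)H(h).\tag{7}$$

*(c) Suppose $q<\infty$, $t_n\downarrow0$, $h_n\to h$, and $g_n$ is optimal for $t_nh_n$. Then $f_n=t_n^{-q}(g_n-g^\star)$ is relatively compact in $\mathbb H$, and all its limit points lie in $\partial H(h)$. Moreover,*

$$h(f_n)\to(1+q)H(h),\qquad t_n^{-(1+q)}R(g_n)\to qH(h).$$

*Proof.* (a) Define

$$\omega_D(\varepsilon)=\max\{D(g):g\in\mathcal G,\ R(g)\le\varepsilon D(g)\}.$$

Both $R(g_\beta)$ and $D(g_\beta)^2$ are analytic in $\beta$, whatever the law $P$. Therefore $\omega_D$ is definable. It is also bounded and nondecreasing. So it either vanishes near zero or is asymptotic to $a\varepsilon^q$, with $a>0$ and rational $q\ge0$.

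Comparability of the distances gives $C^{-1}\omega_D(\varepsilon/C)\le\omega(\varepsilon)\le C\omega_D(C\varepsilon)$. By compactness, $\omega_D(0+)=\max\{D(g):R(g)=0\}$. This is positive exactly when the MCF is not unique.

If $g$ is optimal for $h$, comparison with $g^\star$ gives

$$R(g)\le h(g-g^\star)\le\kappa\|h\|D(g).$$

Hence $D(g)\le\omega_D(\kappa\|h\|)$. For finite $q$, we have $\omega_D(\varepsilon)\le C\varepsilon^q$ for all $\varepsilon\ge0$. The remaining claims follow from (4).

(b) Let $H_t(h)$ denote the expression under the limit in (1). It is nonnegative and convex in $h$. If $g$ is optimal for $th$, then $f=t^{-q}(g-g^\star)$ satisfies

$$H_t(h')\ge H_t(h)+(h'-h)(f)\qquad\text{for all }h'.\tag{8}$$

By (6), $f\in C\|h\|^qK$. So $H_t(h)\le C\|h\|^{1+q}$, and $H_t$ is Lipschitz on bounded sets, uniformly in $t$.

For $h\in\mathbb B^*$, the map $\beta\mapsto h(g_\beta-g^\star)$ is analytic. Since $q$ is rational, $t\mapsto H_t(h)$ is bounded and definable, so it converges as $t\downarrow0$. Density and the uniform Lipschitz bound extend the convergence to all of $\mathbb H^*$. They also give $H_{t_n}(h_n)\to H(h)$ whenever $t_n\downarrow0$ and $h_n\to h$.

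The limit is nonnegative, convex, and continuous. It is homogeneous because $H_t(\lambda h)=\lambda^{1+q}H_{\lambda t}(h)$ for $\lambda>0$. For $f\in\partial H(h)$, we have $(\lambda^{1+q}-1)H(h)\ge(\lambda-1)h(f)$. Letting $\lambda\to1$ from both sides gives (7).

To see that $H$ is not zero, let $g$ attain $\omega_D(\varepsilon)$ and put $u_\varepsilon=\pi(g-g^\star)/D(g)$. Then

$$H_{2\varepsilon}(u_\varepsilon^\top\pi)\ge\frac{2\varepsilon D(g)-R(g)}{(2\varepsilon)^{1+q}}\ge\frac{\varepsilon\,\omega_D(\varepsilon)}{(2\varepsilon)^{1+q}}\longrightarrow\frac a{2^{1+q}}.$$

The unit vectors $u_\varepsilon\in\mathbb R^m$ have a limit point $u$, and $H(u^\top\pi)>0$.

(c) Relative compactness follows from (6). Passing to the limit in (8) shows that limit points are subgradients. Equation (7) then gives $h(f_n)\to(1+q)H(h)$. Finally,

$$t_n^{-(1+q)}R(g_n)=h_n(f_n)-H_{t_n}(h_n)\to qH(h).\qquad∎$$

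## B Proof of Proposition 1: Limit law

Lemma 4(a) gives the dichotomy. If $q=\infty$, then $\Pr(\hat g=g^\star)\to1$ because $W_N/\sqrt N\to0$ in probability. Assume from now on that $q<\infty$. Lemma 4(b) gives the existence and the deterministic properties of $H$.

**Differentiability.** By Lemma 2, we can write $W=\sum_k\sigma_k\xi_kh_k$. Here $(h_k)$ is an orthonormal basis of $\mathbb H^*$, every $\sigma_k$ is positive, and the $\xi_k$ are independent standard normal variables.

A convex function of one variable is differentiable off a countable set. Conditioning on all coordinates but one therefore shows that, almost surely, $H$ has a two-sided derivative at $W$ along every $h_k$. These derivatives determine any subgradient. Since $H$ is continuous and convex, $\partial H(W)$ is then a single point, the Gateaux gradient $\nabla H(W)$.

**Convergence.** Put $F_N=N^{q/2}(\hat g-g^\star)$. By (6), $F_N\in C\|W_N\|^qK$, so $(W_N,F_N)$ is tight in $\mathbb H^*\times\mathbb H$.

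Take any weakly convergent subsequence and an almost surely convergent Skorokhod representation of it. Optimality of $g^\star+N^{-q/2}F_N$ for $W_N/\sqrt N$ is a closed condition on $(W_N,F_N)$, so it also holds in the representation. Lemma 4(c), with $t=N^{-1/2}$, identifies the limit:

$$\big(W_N,\ F_N,\ N^{(1+q)/2}R(\hat g)\big)\rightsquigarrow\big(W,\ \nabla H(W),\ qH(W)\big).\tag{9}$$

The limit does not depend on the subsequence, so (9) holds for the full sequence. The continuous embedding of $\mathbb H$ in $\mathbb B$ gives (2).

**Nondegeneracy.** Suppose $\nabla H(W)$ equals a fixed $f$ almost surely. By (7), $W(f)=(1+q)H(W)\ge0$. As $W(f)$ is centered, $H(W)=0$ almost surely. Continuity and full support force $H\equiv0$, contradicting Lemma 4(b). ∎

## C Proof of Proposition 2: Local minimax rate

(a) The likelihood ratio of $Q_N^N$ to $P^N$ has second moment $(1+\mathbb ES_N^2/N)^N$, which is bounded. Thus $Q_N^N$ is contiguous to $P^N$, and $\|\hat g-g^\star\|_{\mathbb B}=O_p(N^{-q/2})$ under $Q_N$ as well. Lemma 3 and (6) give $\|g_{Q_N}-g^\star\|_{\mathbb B}=O(N^{-q/2})$. The triangle inequality gives the claim.

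(b) By Lemmas 3 and 4(b), some direction $S$ has $H(h_S)>0$. Rescale it so that $\mathbb ES^2\le\log2$, and put $Q_N=P_{S/\sqrt N}$. Lemmas 3 and 4(c) give

$$N^{q/2}\,h_S(g_{Q_N}-g^\star)\longrightarrow(1+q)H(h_S)>0.\tag{10}$$

By the bound in Lemma 3, there is a $c>0$ such that $\|g_{Q_N}-g^\star\|_{L^2(P)}>2cN^{-q/2}$ for large $N$. No estimate can be within $cN^{-q/2}$ of both targets.

The chi-squared divergence of $Q_N^N$ from $P^N$ is at most $e^{\mathbb ES^2}-1\le1$, so their total variation distance is at most $1/2$. The two error probabilities therefore sum to at least $1/2$. ∎

## D Proof of Proposition 3: Characterization of normality and efficiency

Statement (iv) implies (i) and (ii). We show that (iii) implies (iv), and that each of (ii) and (i) implies (iii). We use the Jordan–von Neumann fact that a continuous function satisfying the parallelogram law is a quadratic form.

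**(iii) implies (iv).** Suppose $q>1$. Lemmas 2, 3, and 4(a) give $\sqrt N(\hat g-g^\star)\to0$ in probability and $(g_{P_{tS}}-g^\star)/t\to0$. So $\hat g$ is efficient with $r=0$, and it is regular by contiguity.

Suppose $q=1$ and $H(h)=h(Mh)/2$, where $M:\mathbb H^*\to\mathbb H$ is bounded, symmetric, and positive semidefinite. Then $\partial H(h)=\{Mh\}$ for all $h$. By Lemma 4(c), $Mh$ is a limit of positive multiples of elements of $\mathcal G-g^\star$. Hence (4) gives

$$\|Mh\|_{\mathbb H}\le\kappa|\pi Mh|.$$

Thus $\pi$ is injective on the range of $M$, so $M$ has rank $r\le m$. Diagonalizing gives $Mh=\sum_{j\le r}h(f_j)f_j$.

By (9), $F_N-MW_N\to0$ in probability. Assumption 3 then gives (3). Lemmas 3 and 4(c), applied to $S$ and $-S$, give

$$\frac d{dt}g_{P_{tS}}\Big|_{t=0}=Mh_S=\mathbb E\Big(S\sum_{j\le r}\Gamma_{f_j}f_j\Big).$$

This proves efficiency. Under $P_{S/\sqrt N}$, Le Cam's third lemma shifts the limit in (3) by $Mh_S$. This equals the limiting shift of the rescaled target, so $\hat g$ is regular.

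**A Gaussian limit forces $q=1$ and a quadratic $H$.** Let $q<\infty$, and suppose $F=\nabla H(W)$ is Gaussian in $\mathbb B$. It is also Gaussian in $\mathbb H$, because $\mathbb B^*$ is dense in $\mathbb H^*$. We first show that $(W,F)$ is jointly Gaussian.

Let $(W',F')$ be jointly Gaussian in $\mathbb H^*\times\mathbb H$, with the same mean and covariance as $(W,F)$. The two pairs have the same marginals, and $\mathbb E\,W'(F')=\mathbb E\,W(F)$. Let

$$H^*(f)=\sup_h\{h(f)-H(h)\}.$$

Since $F\in\partial H(W)$, we have $H^*(F)=W(F)-H(W)=qH(W)$. This is integrable, because $H(h)\le C\|h\|^{1+q}$. Therefore

$$\mathbb E\{H(W')+H^*(F')-W'(F')\}=\mathbb E\{H(W)+H^*(F)-W(F)\}=0.$$

The integrand on the left is nonnegative, and it vanishes only when $F'\in\partial H(W')$. So $F'=\nabla H(W')$ almost surely. The two pairs thus have the same law, and $(W,F)$ is jointly Gaussian.

Put $\bar F=F-\mathbb EF$ and $J(h)=(1+q)H(h)-h(\mathbb EF)$. By (7), $J(W)=W(\bar F)$ almost surely. Take independent copies $(W_1,\bar F_1)$ and $(W_2,\bar F_2)$. Their sum and their difference, each divided by $\sqrt2$, have the law of $(W,\bar F)$. Consequently, almost surely,

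$$J\Big(\frac{W_1+W_2}{\sqrt2}\Big)+J\Big(\frac{W_1-W_2}{\sqrt2}\Big)=W_1(\bar F_1)+W_2(\bar F_2)=J(W_1)+J(W_2).$$

By continuity and full support, the outer equality holds for all pairs of arguments. Setting the second argument to zero gives $J(h/\sqrt2)=J(h)/2$. The equality is then the parallelogram law, so $J$ is a quadratic form.

Now $(1+q)H(h)=J(h)+h(\mathbb EF)$ is nonnegative for all $h$, which forces the linear term to vanish. Hence $H$ is a nonzero quadratic form, and its degree $1+q$ equals two. This also proves the last assertion of the proposition.

**(ii) implies (iii).** If $q<1$, then (ii) gives $N^{q/2}(\hat g-g^\star)\to0$ in probability, contradicting Proposition 1. If $q=1$, the preceding argument shows that $H$ is quadratic.

**(i) implies (iii).** Let $T_N$ be regular, and put

$$\Delta_N(S)=\sqrt N\,(g_{P_{S/\sqrt N}}-g^\star).$$

Under $P_{S/\sqrt N}$, regularity bounds $\sqrt N(T_N-g^\star)-\Delta_N(S)$ in probability. Contiguity to $P^N$ bounds $\sqrt N(T_N-g^\star)$ in probability. So the deterministic sequence $\Delta_N(S)$ is bounded in $\mathbb B$. Equation (10) then rules out $q<1$.

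Suppose $q=1$. Fix directions $S_1,S_2$, and let $T_{Nj}=\sqrt N\,h_{S_j}(T_N-g^\star)$. Along a subsequence, under $P$,

$$(T_{N1},T_{N2},\nu_NS_1,\nu_NS_2)\rightsquigarrow(T_1,T_2,U_1,U_2),$$

where $U=(U_1,U_2)$ is Gaussian.

For $u\in\mathbb R^2$, put $S_u=u_1S_1+u_2S_2$. By Lemmas 3 and 4, a further subsequence of $\Delta_N(S_u)$ converges to some $f(u)\in\partial H(h_{S_u})$ with $\|f(u)\|_{\mathbb H}\le C|u|$.

The likelihood ratio of $P_{S_u/\sqrt N}^N$ to $P^N$ converges jointly with the variables above to $\exp(u^\top U-\mathbb ES_u^2/2)$. We compute the limiting characteristic function of $T_{Nj}$ under this alternative in two ways. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives the left side below, and regularity gives the right side:

$$\mathbb E\exp\big(i\tau T_j+u^\top U-\mathbb ES_u^2/2\big)=\exp\big[i\tau\,h_{S_j}\{f(u)\}\big]\;\mathbb E\exp(i\tau T_j).$$

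Fix $\tau\ne0$ small enough that $\mathbb E\exp(i\tau T_j)\ne0$ for $j=1,2$. The left side is smooth in $u$, and $f(u)\to0$ as $u\to0$. Taking logarithms near $u=0$ gives

$$h_{S_j}\{f(u)\}=a_j^\top u+O(|u|^2)$$

for some $a_j\in\mathbb R^2$. By (7),

$$2H(u_1h_{S_1}+u_2h_{S_2})=\sum_{j=1}^2u_j\,h_{S_j}\{f(u)\}=\sum_{j=1}^2u_j\,a_j^\top u+O(|u|^3).$$

The left side is positively homogeneous of degree two, so the remainder vanishes identically. The parallelogram law therefore holds for the pair $h_{S_1},h_{S_2}$. Lemma 3 and continuity extend it to all of $\mathbb H^*$, so $H$ is a quadratic form. ∎

## E Proof of Proposition 4: Limit law of the weights

The MCF is unique, so $q>0$. Linear independence of the components of $\ell$ gives

$$\|g_\beta-g^\star\|_\infty\asymp|\beta-\beta_0|$$

near $\beta_0$. Compactness and uniqueness of $\beta_0$ extend this to all of $\Theta$. Taylor's theorem then yields

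$$\beta-\beta_0=\Lambda(g_\beta-g^\star)+O(\|g_\beta-g^\star\|_{\mathbb B}^2).\tag{11}$$

The limit law follows from (2).

Suppose $\beta_0$ is interior and $V$ is nonsingular. Then $V$ is negative definite and $R(g_\beta)\asymp|\beta-\beta_0|^2$ on $\Theta$, so $q=1$. For $h\in\mathbb B^*$, the maximizers in (1) lie within $O(t)$ of $\beta_0$ by (6). Substituting $\beta=\beta_0+tu$ gives

$$H(h)=\max_u\{u^\top h(\ell)+\tfrac12u^\top Vu\}=-\tfrac12h(\ell)^\top V^{-1}h(\ell).$$

By density, $H$ is a quadratic form. Its gradient at $h\in\mathbb B^*$ is $-\ell^\top V^{-1}h(\ell)$. Proposition 3 shows that $\hat g$ is efficient with influence function $-\ell^\top V^{-1}\Gamma_\ell$. Applying (11) to the estimator and to the targets under $P_{tS}$ shows that $\hat\beta$ is efficient with influence function $-V^{-1}\Gamma_\ell$. ∎
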